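\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\GD}{\mathcal{G}_D}
\newcommand{\GDp}{\mathcal{G}_D^{+}}
\newcommand{\Phibar}{\overline{\Phi}}
\newcommand{\Pibar}{\overline{\Pi}}

\title{When white noise is the worst colored noise:\\[2pt]
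first-passage comparison for dry friction and convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Failure probabilities of systems with dry friction are often computed under white noise,
although real loads are colored. Absolute error bounds for short correlation times do not
show whether this replacement is safe when failure is rare.

In this paper, comparison theorems valid at every correlation time are proved for the scalar
inclusion $\dot V+\partial U(V)\ni\xi$. The potential $U$ is confining, $U(v)-\gamma v^2/2$ is
convex for some $\gamma\ge0$, and $\xi$ is a continuous centered Gaussian process with
nonnegative covariance and intensity at most $D$. The noise need not be Markov or stationary.
If $\gamma>0$ and the threshold lies at least $\sqrt{2D/\gamma}$ above the minimizer of $U$,
the probability of reaching it by any given time is at most the corresponding probability
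under white noise of intensity $D$. For pure dry friction this ordering can fail, but it holds
for positive thresholds up to a horizon that tends to infinity with the threshold, and at all
horizons up to an explicit factor. For every $\gamma\ge0$, the mean first-passage time is at
least its white-noise value, and the long-run crossing rate of every interval is at most its
white-noise value. Examples show that the first-passage orderings are sharp and that
convexity cannot be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}
A body on a shaken surface is held back by dry (Coulomb) friction, a force whose size
$\Delta>0$ does not depend on the sliding speed. Together with viscous damping and a constant
force, it derives from the convex potential
\begin{equation}\label{eq:friction}
U(v)=\tfrac{\gamma}{2}v^2-\ell v+\Delta|v| .
\end{equation}
Under a random load $\xi$, the velocity obeys the differential inclusion
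\begin{equation}\label{eq:model}
\dot V(t)+\partial U\big(V(t)\big)\ni\xi(t),\qquad V(0)=v_0 .
\end{equation}
As in \cite{TVJ10,Guo26}, we distinguish regime~(I) ($\gamma=\ell=0$), regime~(II)
($\gamma>0$, $\ell=0$) and regime~(III) ($\gamma>0$, $\ell\in\R$).

When $\xi$ is white, $V$ is a one-dimensional diffusion. Its stationary law, propagator and
first-passage laws can be computed \cite{dG05,TVJ10,CJ14}. When $\xi$ is colored, $V$ is not
Markov and can stick at zero \cite{GJ17}. The classical theory of escape under colored noise
relies on expansions in the correlation time \cite{DHL87}, weak-noise asymptotics \cite{BM89}
and closure approximations \cite{HMMM85,Fox86}; see the review \cite{HJ95}. Garnier and Mertz
\cite{GM22} use the white-noise system as a control variate, and Ip, Mathey, Mertz and Wylie
\cite{IMMW25} apply this method to threshold crossings. For \eqref{eq:friction}, Guo
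\cite{Guo26} recently bounded its variance for non-smooth observables of $V(T)$. The same
paper shows that white noise approximates a terminal threshold probability within
$O(\eps\sqrt{\log(1/\eps)})$ as the correlation time $\eps^2$ tends to zero.

In a reliability problem, however, the correlation time is given, and the failure probability
may be far smaller than such an absolute error. What matters is then the sign of the error:
is a design that is safe under white noise also safe under the colored load? The simulations
in \cite[Table~2]{Guo26}, which prompted the present work, suggest that it may be. In all
three regimes and up to $\eps=1$, white noise overestimates the terminal threshold probability
whenever the difference is statistically resolved.

Classical Gaussian comparison does not settle this question. The inequalities of Anderson
\cite{And55} and Slepian \cite{Sle62} apply when the drift is affine, so that the response is
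Gaussian; see \cite{DMR98} for constant drift. The closest earlier result known to us is due to
Decreusefond and Nualart \cite[Proposition~3.5]{DN08}. Under a sign condition on the covariance
of a centered Gaussian process, they bound the Laplace transform of its variance function at a
hitting time by the Brownian one. Their result has no drift and does not order the
distributions of the hitting times. Nourdin, Peccati and Viens \cite[Section~2.1]{NPV14} allow
a monotone drift, and compare the expected supremum of the centered solution with that of the
driving fractional Brownian motion. With dry friction the response is neither Gaussian nor a
convex function of the load. We compare two such nonlinear responses directly, for a general
convex potential.

\subsection{Contributions}\label{sec:contrib}
Throughout, $U$ is confining, $U(v)-\gamma v^2/2$ is convex, and $\xi$ is a continuous centered
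Gaussian process of intensity at most $D$ (Definition~\ref{def:noise}). We write $V^0$ for the
response to white noise of intensity $D$, and $m$ for a minimizer of $U$.

\paragraph{Main result.}
Suppose that the covariance of $\xi$ is nonnegative. If $\gamma>0$, $a>v_0$ and
$a\ge m+\sqrt{2D/\gamma}$, Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro}
\PP\Big(\max_{t\le T}V(t)\ge a\Big)\le\PP\Big(\max_{t\le T}V^0(t)\ge a\Big)
\qquad\text{for every }T>0 .
\end{equation}
There is no small parameter and no unspecified constant. The right-hand side is the supremum
of the left-hand side over all these loads, so one scalar parabolic equation gives the
worst-case failure probability of the whole class. For any $\gamma\ge0$ and $a>m\vee v_0$, the
inequality holds up to a horizon $T_a$ that tends to infinity with $a$, and for all $T$ up to
an explicit factor. Laplace transforms and means of the passage times are ordered for every
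$a>v_0$.

The proof has two ingredients. The first is a Cameron--Martin shift of the load along its own
covariance. This shift raises the entire response, and raises its current value by at most $D$
per unit shift. Hence the load acts on increasing convex test functions no more strongly than
white noise does, even when the path is stopped at the threshold. The second is that, under the
hypotheses of \eqref{eq:intro}, the white-noise failure probability is a convex function of the
initial velocity. Below $m$ this is delicate, because the drift points towards the threshold.
We obtain it, in a regularized form, from a factorization of a Laplace transform
(Proposition~\ref{prop:convex}).

The first ingredient is an inequality form of Gaussian integration by parts \cite{Nov65}. The
observation that stopping contributes a term of definite sign is taken from \cite{DN08}, and
the pathwise estimate is a one-sided variant of \cite[Proposition~B.1]{Guo26}. Convex value
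functions are a standard tool for comparing two diffusions; see \cite{Haj85,JP23} for
comparison results of that kind.

\paragraph{Other reliability quantities.}
For nonnegative covariances, the long-run rate at which $V$ crosses any interval is at most its
white-noise value (Theorem~\ref{thm:longrun}). These rates are the input of rainflow fatigue
analysis \cite{Ryc93}. Without a sign condition, we bound the long-run fraction of time spent
above a threshold. In regimes (I) and (II), we also order the expectations of all even convex
functions of $V(T)$ (Theorem~\ref{thm:terminal}). We do not determine the sign of the error for
the terminal indicator at a fixed time, which is the quantity tabulated in \cite{Guo26}.

\paragraph{Sharpness.}
For pure dry friction and $v_0<0$, the ordering \eqref{eq:intro} fails at every positive
threshold, for some load and some horizon. For a non-convex potential, even the ordering of
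Laplace transforms can fail (Section~\ref{sec:sharp}).

\subsection{Organization and notation}
Section~\ref{sec:model} defines the model and the classes of loads. The results are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:sharp} gives the
examples, Section~\ref{sec:concl} lists what remains open, and Appendix~\ref{app:aux} collects
three auxiliary lemmas.

Minimum, maximum and positive part are written $x\wedge y$, $x\vee y$ and $x_+$. The standard
Gaussian tail is $\Phibar$. The Laplace transform of a function $F$ on $[0,\infty)$ is
$\widehat F$. Subscripts $s$ and $v$ on a function of $(s,v)$ denote partial derivatives.

\section{Model and mathematical preliminaries}\label{sec:model}
We fix $v_0\in\R$, $\gamma\ge0$ and $D>0$.

\subsection{The inclusion}
\begin{assumption}[convex potential]\label{ass:U}
$U(v)=\frac\gamma2v^2+\varphi(v)$, where $\varphi:\R\to\R$ is convex, and $U(v)\to\infty$ as
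$|v|\to\infty$.
\end{assumption}

Let $w$ be continuous on $[0,\infty)$ with $w(0)=0$. There is a unique continuous function
$v=\Sol(w)$ such that
\begin{equation}\label{eq:solution}
v(t)=v_0-\int_0^t\big(\gamma v(r)+k(r)\big)\dd r+w(t),\qquad
k(t)\in\partial\varphi(v(t))\ \text{ for a.e. }t,
\end{equation}
with $k$ measurable. The map $\Sol$ is non-anticipative and continuous for locally uniform
convergence \cite[Proposition~4.16 and Theorem~4.17]{PR14}. The solution of \eqref{eq:model} is
$V\triangleq\Sol(\int_0^\cdot\xi)$.

\subsection{Classes of loads}
\begin{definition}[Intensity]\label{def:noise}
The class $\GD$ of loads of \emph{intensity at most $D$} consists of the centered Gaussian
processes $\xi$ on $[0,\infty)$ with continuous paths whose covariance
$R(t,r)\triangleq\E[\xi(t)\xi(r)]$ satisfies
\begin{equation}\label{eq:intensity}
\int_s^te^{-\gamma(t-r)}R(t,r)\,\dd r\le D,\qquad 0\le s\le t .
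\end{equation}
The class $\GDp$ consists of the $\xi\in\GD$ with $R\ge0$.
\end{definition}

\begin{example}\label{ex:noise}
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item A stationary load with $R(t,r)=\rho(|t-r|)\ge0$ belongs to $\GDp$ if and only if
$\int_0^\infty e^{-\gamma r}\rho(r)\,\dd r\le D$. For $\gamma>0$ this allows long memory.
\item The Ornstein--Uhlenbeck (OU) load $\xi^\eps$ has
$\rho(r)=\frac{\mathfrak s^2}{2\eps^2}e^{-r/\eps^2}$. It belongs to $\GDp$ for every
\[
D\ge D_\eps\triangleq\frac{\mathfrak s^2}{2(1+\gamma\eps^2)} .
\]
The choice $D=\mathfrak s^2/2$ compares it with its usual white-noise limit.
\item Multiplication by a continuous deterministic envelope with values in $[0,1]$ preserves
$\GDp$.
\item A load whose covariance is integrable, stationary and changes sign, such as an
underdamped filtered noise, belongs to $\GD$ for a suitable $D$, but not to $\GDp$.
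\end{enumerate}
\end{example}

\subsection{The white-noise system}
Let $B$ be a standard Brownian motion and $V^0\triangleq\Sol(\sqrt{2D}\,B)$. With
$\varpi\triangleq e^{-U/D}$, the generator and the stationary density of this diffusion are
\[
\LL\psi\triangleq D\psi''-U'\psi'=D\varpi^{-1}(\varpi\psi')',\qquad
\pi\triangleq\varpi\Big/\!\int_\R\varpi .
\]
For $a>v_0$ let $\tau_a\triangleq\inf\{t\ge0:V(t)\ge a\}$, and define $\tau^0_a$ from $V^0$ in
the same way.

Let $m$ be a point such that $U$ is nondecreasing on $[m,\infty)$, for instance a minimizer.
For $a>m$, let $0<\mu_1<\mu_2<\cdots$ be the eigenvalues of $-\LL$ on $[m,a]$ with the boundary
conditions $\psi'(m)=\psi(a)=0$. They are the min--max values of the quotient
\begin{equation}\label{eq:rayleigh}
\frac{D\int_m^a(\psi')^2\varpi}{\int_m^a\psi^2\varpi},\qquad\psi\in H^1(m,a),\quad\psi(a)=0 .
\end{equation}
Thus $\mu_1$ is the escape rate of the white-noise system reflected at $m$. We set
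\begin{equation}\label{eq:Ta}
T_a\triangleq\frac{\log(\mu_2/\mu_1)}{\mu_2-\mu_1}
=\int_0^\infty\frac{\dd x}{(x+\mu_1)(x+\mu_2)} .
\end{equation}
By Lemma~\ref{lem:eig}, $\mu_1\to0$ and $T_a\to\infty$ as $a\to\infty$.

\section{Main results}\label{sec:main}
Assumption~\ref{ass:U} is in force in Sections~\ref{sec:main} and~\ref{sec:proofs}.

\subsection{Comparison theorems}
\begin{theorem}[First passage]\label{thm:main}
Let $\xi\in\GDp$ and $a>v_0$.
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt,topsep=2pt]
\item If $\gamma>0$ and $a\ge m+\sqrt{2D/\gamma}$, then, for every $T>0$,
\begin{equation}\label{eq:order}
\PP(\tau_a\le T)\le\PP(\tau^0_a\le T).
\end{equation}
\item If $\gamma\ge0$ and $a>m$, then \eqref{eq:order} holds for $T<T_a$, and, for every $T>0$,
\begin{equation}\label{eq:factor}
\PP(\tau_a\le T)\le\big(1+(\mu_1-\gamma)_+T\big)\,\PP(\tau^0_a\le T).
\end{equation}
\item With no further condition on $\gamma$ or $a$,
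$\E[e^{-\lambda\tau_a}]\le\E[e^{-\lambda\tau^0_a}]$ for all $\lambda>0$, and
\begin{equation}\label{eq:mean}
\E[\tau_a]\ge\E[\tau^0_a]
=\frac1D\int_{v_0}^ae^{U(x)/D}\int_{-\infty}^xe^{-U(y)/D}\,\dd y\,\dd x .
\end{equation}
\end{enumerate}
\end{theorem}

In the viscous test problems of \cite[Section~5.1]{Guo26}, $\gamma=1$, $m=0$,
$\mathfrak s^2=2$ and the threshold is $2>\sqrt2$. Part (a) therefore applies for every $\eps$
and every $T$. In regime (I), Lemma~\ref{lem:eig}(i) with $m=0$ and $x=a/2$ gives
$\mu_1\le(\Delta^2/D)(e^{\Delta a/(2D)}-1)^{-2}$, so the factor in \eqref{eq:factor} tends to $1$
exponentially fast in $a$.

For $c<a$, let $N_T(c,a)$ be the number of upcrossings of $[c,a]$ by $V$ during $[0,T]$. This is
the largest $n$ for which there are times $0\le s_1<t_1<\dots<s_n<t_n\le T$ with $V(s_i)\le c$
and $V(t_i)\ge a$. Let $N^0_T(c,a)$ be the same count for $V^0$, and put
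$Q_T(a)\triangleq T^{-1}\int_0^T\PP(V(t)\ge a)\,\dd t$.

\begin{theorem}[Cycles and exceedances]\label{thm:longrun}
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt,topsep=2pt]
\item If $\xi\in\GDp$, then, for all $c<a$,
\[
\limsup_{T\to\infty}\frac{\E[N_T(c,a)]}{T}\le
D\Big(\int_c^a\frac{\dd v}{\pi(v)}\Big)^{-1}=\lim_{T\to\infty}\frac{\E[N^0_T(c,a)]}{T}.
\]
\item If $\xi\in\GD$ and the left derivative $U'(a-)$ is positive, then
\[
\limsup_{T\to\infty}Q_T(a)\le\frac{D\,\pi(a)}{U'(a-)} .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Terminal observables]\label{thm:terminal}
Suppose that $U$ is even and that $U'$ is concave on $(0,\infty)$, as in regimes {\rm(I)} and
{\rm(II)}. Let $\xi\in\GD$. Then $\E[f(V(T))]\le\E[f(V^0(T))]$ for every $T>0$ and every even
convex $f:\R\to\R$.
\end{theorem}

This covers the mean speed, the kinetic energy and the uncapped overshoots $((|v|-a)_+)^\alpha$
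with $a\ge0$ and $\alpha\ge1$.

\subsection{Consequences}
\begin{corollary}[Two-sided failure]\label{cor:two}
Let $\xi\in\GDp$, $\gamma>0$ and $a_-<v_0<a_+$. Let $m$ be the minimizer of $U$, and suppose that
$a_+-m$ and $m-a_-$ are at least $\sqrt{2D/\gamma}$. If $V^0$ leaves $(a_-,a_+)$ during $[0,T]$
with probability $p$, then $V$ does so with probability at most $p(1+p)$.
\end{corollary}

\begin{corollary}[Relative bounds in the three regimes]\label{cor:relative}
Let $U$ be given by \eqref{eq:friction} in one of the regimes {\rm(I)--(III)}. Let $a>0$ satisfy
$U'(a)=\gamma a+\Delta-\ell>0$, and put $\Pibar(a)\triangleq\int_a^\infty\pi$. For every
$\xi\in\GD$,
\begin{equation}\label{eq:rel-up}
\limsup_{T\to\infty}\frac{Q_T(a)}{\Pibar(a)}\le1+\frac{\gamma D}{U'(a)^2}.
\end{equation}
If $\gamma>0$, $\xi$ is stationary with covariance function $\rho\ge0$, and
$D=\int_0^\infty e^{-\gamma r}\rho(r)\,\dd r$, then also
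\begin{equation}\label{eq:rel-low}
\liminf_{T\to\infty}\frac{Q_T(a)}{\Pibar(a)}\ge
\Phibar\Big(\frac{\Delta-\ell}{\sqrt{\gamma D}}\Big).
\end{equation}
\end{corollary}

In regime (I), the constant in \eqref{eq:rel-up} is exactly $1$. In regimes (II) and (III) with
an OU load, white noise of intensity $D_\eps$ gives the long-run exceedance probability within a
factor that stays bounded as $a\to\infty$, at every correlation time. The value $D_\eps$ is the
effective diffusion coefficient that the approximation of \cite{Fox86} assigns to the sliding
phase.

\section{Proofs of the main results}\label{sec:proofs}
Each theorem is first proved for smooth $\varphi$. Then $V$ is of class $C^1$ and
$\dot V=-U'(V)+\xi$. For general $\varphi$ we use the smoothed potentials $U_\delta$ of
Lemma~\ref{lem:smooth}. They have the same $\gamma$, so the classes of loads are unchanged, and
their responses $V_\delta$ and $V^0_\delta$ satisfy
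\begin{equation}\label{eq:close}
|V_\delta(t)-V(t)|\le\delta,\qquad|V^0_\delta(t)-V^0(t)|\le\delta,\qquad t\ge0 .
\end{equation}

\subsection{A Gaussian inequality}
\begin{lemma}[Pathwise response]\label{lem:path}
Let $h$ be continuous and $z\triangleq\Sol(w+\int_0^\cdot h)-\Sol(w)$. Then, for $t\ge0$,
\[
\min_{s\in[0,t]}\int_s^te^{-\gamma(t-r)}h(r)\,\dd r\le z(t)\le
\max_{s\in[0,t]}\int_s^te^{-\gamma(t-r)}h(r)\,\dd r .
\]
In particular, $z\ge0$ if $h\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:solution}, $z$ is absolutely continuous and $z(0)=0$. Suppose that $z(t)>0$, and let
$s$ be the last zero of $z$ before $t$. Since $\partial\varphi$ is monotone,
$\dot z\le-\gamma z+h$ a.e.\ on $(s,t)$, which gives the upper bound. If $z(t)\le0$, that bound
follows by taking $s=t$. The lower bound is proved in the same way.
\end{proof}

Taking $w=0$ and $h=\xi$ shows that $\max_{r\le t}|V(r)|$ has finite moments of all orders.

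\begin{lemma}[Gaussian inequality]\label{lem:key}
Let $g_1\le g_0$ be nondecreasing Lipschitz functions on $\R$ that have right derivatives
$g_1',g_0'$ at every point. Let $t>0$, let $\Sigma:C([0,t])\to\{0,1\}$ be Borel and nondecreasing
for the pointwise order, and put $\sigma\triangleq\Sigma(V|_{[0,t]})$. If $\xi\in\GDp$, then
\begin{equation}\label{eq:key}
\E\big[\xi(t)\,g_\sigma(V(t))\big]\le D\,\E\big[g_\sigma'(V(t))\big].
\end{equation}
If $g_0=g_1$, then \eqref{eq:key} holds for every $\xi\in\GD$.
\end{lemma}

\begin{proof}
For $\theta>0$, let $\widetilde V$ be the response to the load $\xi+\theta R(t,\cdot)$, and let
$\widetilde\sigma\triangleq\Sigma(\widetilde V|_{[0,t]})$. By Lemma~\ref{lem:path} and
\eqref{eq:intensity}, $\widetilde V(t)\le V(t)+\theta D$. If $R\ge0$, then also
$\widetilde V\ge V$ on $[0,t]$, so that $\widetilde\sigma\ge\sigma$. In both cases of the lemma,
\[
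g_{\widetilde\sigma}\big(\widetilde V(t)\big)\le g_\sigma\big(\widetilde V(t)\big)
\le g_\sigma\big(V(t)+\theta D\big).
\]
Let $Z_\theta\triangleq\exp(\theta\xi(t)-\theta^2R(t,t)/2)$. Under $Z_\theta\cdot\PP$, the process
$\xi$ is Gaussian with mean $\theta R(t,\cdot)$ and covariance $R$. Hence
$\E[Z_\theta\,g_\sigma(V(t))]=\E[g_{\widetilde\sigma}(\widetilde V(t))]$, and
\[
\E\Big[\frac{Z_\theta-1}{\theta}\,g_\sigma(V(t))\Big]\le
\E\Big[\frac{g_\sigma(V(t)+\theta D)-g_\sigma(V(t))}{\theta}\Big].
\]
Let $\theta\downarrow0$. On the left, $(Z_\theta-1)/\theta\to\xi(t)$ in $L^2$ and
$g_\sigma(V(t))\in L^2$. On the right, the quotient is bounded and tends to $Dg_\sigma'(V(t))$.
\end{proof}

\begin{lemma}[Stopped comparison]\label{lem:stopped}
Let $\varphi$ be smooth, $\xi\in\GDp$, $b<v_0<a$ and $S>0$. Let $u\in C^2([0,S]\times[b,a])$
satisfy
\begin{equation}\label{eq:test}
u_s=\LL u,\qquad u_v(\cdot,b)=0,\qquad u_{vv}\ge0 .
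\end{equation}
Put $u(s,v)\triangleq u(s,b)$ for $v<b$. Then
$\E\big[u\big(S-\tau_a\wedge S,V(\tau_a\wedge S)\big)\big]\le u(S,v_0)$.
\end{lemma}

\begin{proof}
The extended function is $C^1$, and $u_s$, $u_v$ and $U'u_v$ are bounded on
$[0,S]\times(-\infty,a]$. By the chain rule, the left-hand side minus the right-hand side equals
\[
\int_0^S\E\Big[\big(-u_s-U'u_v+\xi(t)\,u_v\big)(S-t,V(t))\,\1_{\{t<\tau_a\}}\Big]\dd t .
\]
For fixed $t$, apply Lemma~\ref{lem:key} with $\sigma=\1_{\{\max_{r\le t}V(r)\ge a\}}$, $g_1=0$
and $g_0(v)=u_v(S-t,v\wedge a)$. By \eqref{eq:test}, $g_0$ is nonnegative and nondecreasing. The
expectation can therefore only increase when $\xi(t)u_v$ is replaced by $Du_{vv}$, the derivative
being taken from the right at $b$. The resulting integrand vanishes where $b\le V(t)<a$. Where
$V(t)<b$, it equals $-u_s(S-t,b)=-Du_{vv}(S-t,b)\le0$.
\end{proof}

\subsection{Convexity of the white-noise failure probability}\label{sec:convex}
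Let $\varphi$ be smooth and $b<a$. Consider the white-noise diffusion reflected upwards at $b$.
Let $\zeta$ be its hitting time of $a$, and write $\E_v$ when it starts from $v\in[b,a]$. For
$\lambda>0$, let $\phi_\lambda$ solve
\begin{equation}\label{eq:phi}
\LL\phi_\lambda=\lambda\phi_\lambda,\qquad\phi_\lambda(b)=1,\qquad\phi_\lambda'(b)=0 .
\end{equation}
Since $D(\varpi\phi_\lambda')'=\lambda\varpi\phi_\lambda$, both $\phi_\lambda$ and $\phi_\lambda'$
are positive on $(b,a]$. It\^o's formula gives
$\E_v[e^{-\lambda\zeta}]=\phi_\lambda(v)/\phi_\lambda(a)$.

\begin{proposition}[Convexity]\label{prop:convex}
Let $b<m<a$. Let $\chi:\R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on a neighborhood of
$(-\infty,0]$ and to $1$ for large arguments. For $\kappa\ge0$, put
\[
G(s)\triangleq\chi(s)+\kappa\int_0^s\chi(r)\,\dd r,\qquad u(s,v)\triangleq\E_v[G(s-\zeta)].
\]
If $\kappa+\gamma\ge\mu_1$, or if $S\le T_a$, then $u$ is smooth and satisfies \eqref{eq:test} on
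$[0,S]\times[b,a]$.
\end{proposition}

\begin{proof}
The problem $u_s=\LL u$, $u_v(s,b)=0$, $u(s,a)=G(s)$, $u(0,\cdot)=0$ has smooth coefficients, and
its data vanish near $s=0$. It therefore has a solution that is smooth up to the boundary, and
It\^o's formula identifies this solution with $u$. It remains to show that $q\triangleq u_v$
satisfies $q_v\ge0$.

\emph{Step 1 (above $m$).} The function $u_s=\E_v[G'(s-\zeta)]$ is bounded and nonnegative.
Integrating the equation gives
\begin{equation}\label{eq:q}
q(s,v)=\frac1{D\varpi(v)}\int_b^vu_s(s,x)\,\varpi(x)\,\dd x\ge0 .
\end{equation}
On $[m,a]$ we have $U'\ge0$, and hence $Dq_v=u_s+U'q\ge0$.

\emph{Step 2 (the slope at $m$).} The Laplace transform of $u_s(\cdot,x)$ is
$\widehat{G'}(\lambda)\phi_\lambda(x)/\phi_\lambda(a)$. By \eqref{eq:q} and \eqref{eq:phi},
\[
\int_0^\infty e^{-\lambda s}q(s,m)\,\dd s
=\widehat{G'}(\lambda)\,\frac{\phi_\lambda'(m)}{\lambda\,\phi_\lambda(a)} .
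\]
By Lemma~\ref{lem:factor}, the last fraction is the Laplace transform of $\omega*\mathfrak m$,
where $\mathfrak m$ is a nonnegative measure on $[0,\infty)$ and
\[
\omega(t)\triangleq\frac{\mu_1\mu_2}{\mu_2-\mu_1}\big(e^{-\mu_1t}-e^{-\mu_2t}\big),\qquad t\ge0 .
\]
Uniqueness of Laplace transforms and continuity give $q(\cdot,m)=G'*\omega*\mathfrak m$.

\emph{Step 3 (a sign at $m$).} Put $y\triangleq q_s+\gamma q$. We have $\omega(0)=0$,
$G'=\chi'+\kappa\chi$ and $\chi*\omega'=\chi'*\omega$. Therefore
\[
y(\cdot,m)=\Big[\chi'*\big(\omega'+(\gamma+\kappa)\omega\big)
+\kappa\gamma\,\chi*\omega\Big]*\mathfrak m .
\]
Now $\omega\ge0$, $\omega'+\mu_1\omega=\mu_1\mu_2e^{-\mu_2t}\ge0$, and $\omega'\ge0$ on
$[0,T_a]$. Under either hypothesis, $\omega'+(\gamma+\kappa)\omega\ge0$ on $[0,S]$. Hence
$y(s,m)\ge0$ for $s\le S$.

\emph{Step 4 (below $m$).} Differentiating the equation gives $q_s=\LL q-U''q$, and $y$ solves
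the same equation. Moreover $y=0$ for $s=0$ and for $v=b$. By Step~3 and the parabolic maximum
principle, $y\ge0$ on $[0,S]\times[b,m]$. Since $U''=\gamma+\varphi''$, on this rectangle
\[
D\varpi^{-1}(\varpi q_v)_v=q_s+U''q=y+\varphi''q\ge0 .
\]
Finally $Dq_v(s,b)=u_s(s,b)\ge0$, so $q_v\ge0$ on $[0,S]\times[b,m]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
(b) Let $\varphi$ be smooth. Put $\kappa=(\mu_1-\gamma)_+$ for \eqref{eq:factor}, and $\kappa=0$
for the case $T<T_a$. Let $S=T+\eta$ with $\eta>0$, and in the second case take $\eta$ so small
that $S\le T_a$. Choose $b<m\wedge v_0$, and choose $\chi$ equal to $1$ on $[\eta,\infty)$.
The function $u$ of Proposition~\ref{prop:convex} satisfies $u(\cdot,a)=G$ and $u(0,\cdot)=0$, and
$G$ vanishes on $(-\infty,0]$. Lemma~\ref{lem:stopped} thus gives
\[
\E[G(S-\tau_a)]\le\E_{v_0}[G(S-\zeta)],
\]
with $G(-\infty)=0$. Since $\1_{\{t\le T\}}\le G(S-t)\le(1+\kappa S)\1_{\{t\le S\}}$ for $t\ge0$,
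\[
\PP(\tau_a\le T)\le(1+\kappa S)\,\PP_{v_0}(\zeta\le S).
\]
The reflected diffusion, driven by $B$, coincides with $V^0$ until it reaches $b$. Hence
$\PP_{v_0}(\zeta\le S)\to\PP(\tau^0_a\le S)$ as $b\to-\infty$. Letting $\eta\downarrow0$ proves
(b) for smooth $\varphi$.

In general, apply this to $U_\delta$, with $m+\delta$ and $a-\delta$ in place of $m$ and $a$. By
Lemma~\ref{lem:eig}(iii), the corresponding eigenvalues converge to $\mu_1$ and $\mu_2$. Thus the
constants $\kappa_\delta$ converge to $\kappa$, and the condition $T<T_a$ persists for small
$\delta$. By \eqref{eq:close},
\[
\PP(\tau_a\le T)\le\PP\Big(\max_{t\le T}V_\delta(t)\ge a-\delta\Big)
\le(1+\kappa_\delta T)\,\PP\Big(\max_{t\le T}V^0(t)\ge a-2\delta\Big).
\]
The last event decreases to $\{\tau^0_a\le T\}$ as $\delta\downarrow0$.

(a) By Lemma~\ref{lem:eig}(ii), $\mu_1\le\gamma$, so the factor in \eqref{eq:factor} equals $1$.

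(c) Let $\varphi$ be smooth and $b<v_0$. Differentiating \eqref{eq:phi} gives
$D(\varpi\phi_\lambda'')'=(\lambda+U'')\varpi\phi_\lambda'\ge0$, and
$\phi_\lambda''(b)=\lambda/D>0$. Hence $\phi_\lambda$ is convex, and Lemma~\ref{lem:stopped}
applies to $u(s,v)=e^{\lambda s}\phi_\lambda(v)$. Since $\phi_\lambda>0$, it yields
\[
\E\big[e^{-\lambda\tau_a}\1_{\{\tau_a\le S\}}\big]\le
\frac{\phi_\lambda(v_0)}{\phi_\lambda(a)}=\E_{v_0}[e^{-\lambda\zeta}].
\]
Letting $S\to\infty$ and then $b\to-\infty$ orders the Laplace transforms. For general $\varphi$,
\eqref{eq:close} gives $\E[e^{-\lambda\tau_a}]\le\E[\exp(-\lambda\tau^0_{a-2\delta})]$, and
$\tau^0_{a-2\delta}\uparrow\tau^0_a$ as $\delta\downarrow0$. The means are ordered because
$(1-e^{-\lambda t})/\lambda\uparrow t$ as $\lambda\downarrow0$ for every $t\in[0,\infty]$. The
equality in \eqref{eq:mean} is the classical formula for a one-dimensional diffusion. \qed

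\subsection{Proof of Theorem~\ref{thm:longrun}}
Let $\varphi$ be smooth. Convexity gives $vU'(v)\ge\min U-U(0)$, and Lemma~\ref{lem:key} with
$g_0(v)=g_1(v)=v$ gives $\E[\xi(t)V(t)]\le D$. Hence
\begin{equation}\label{eq:moment}
\E[V(T)^2]\le v_0^2+2\big(D+U(0)-\min U\big)T,\qquad\text{so that}\qquad\E|V(T)|=o(T).
\end{equation}
Define the positive functions
\[
A_-(v)\triangleq\frac1{D\pi(v)}\int_{-\infty}^v\pi,\qquad
A_+(v)\triangleq\frac1{D\pi(v)}\int_v^\infty\pi,\qquad\text{so that}\qquad
A_-+A_+=\frac1{D\pi}.
\]
Since $DA_\pm(v)=\int_0^\infty e^{(U(v)-U(v\pm x))/D}\,\dd x$ and $U$ is convex, both $g=A_-$ and
$g=-A_+$ are nondecreasing. Both satisfy
\begin{equation}\label{eq:poisson}
Dg'-U'g=1 .
\end{equation}
On a left half-line, $A_-$ is bounded and $U'$ is bounded above, so \eqref{eq:poisson} shows that
$A_-$ is Lipschitz there. Likewise, $A_+$ is bounded and Lipschitz on right half-lines.

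(a) Put $\sigma(t)=1$ if there is $s\le t$ such that $V(s)\ge a$ and $V>c$ on $[s,t]$, and put
$\sigma(t)=0$ otherwise. This is a nondecreasing Borel functional of the path. It switches from
$0$ to $1$ when $V$ reaches $a$, and from $1$ to $0$ when $V$ reaches $c$. In particular, $V(t)<a$
if $\sigma(t)=0$, and $V(t)>c$ if $\sigma(t)=1$. Apply Lemma~\ref{lem:key} with
$g_0(v)=A_-(v\wedge a)$ and $g_1(v)=-A_+(v\vee c)$. By \eqref{eq:poisson},
\begin{equation}\label{eq:phase}
\E\int_0^Tg_{\sigma(t)}(V(t))\,\dot V(t)\,\dd t\le
\int_0^T\E\big[(Dg_{\sigma(t)}'-U'g_{\sigma(t)})(V(t))\big]\dd t=T .
\end{equation}
Let $H_0(v)\triangleq\int_v^aA_-$, $H_1(v)\triangleq\int_c^vA_+$ and
$Y(t)\triangleq H_{\sigma(t)}(V(t))$. Then $0\le Y(t)\le C(1+|V(t)|)$ for a constant $C$. Between
switches, $\dot Y=-g_\sigma(V)\dot V$. At a switch to $1$, $Y$ jumps by $H_1(a)$, and at a switch
to $0$ it jumps by $H_0(c)$. Every upcrossing contains a switch to $1$, and the switches
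alternate. Therefore
\[
\big(N_T(c,a)-1\big)\big(H_0(c)+H_1(a)\big)\le
Y(T)+\int_0^Tg_{\sigma(t)}(V(t))\,\dot V(t)\,\dd t .
\]
Since $H_0(c)+H_1(a)=D^{-1}\int_c^a\pi^{-1}$, the inequality follows from \eqref{eq:moment} and
\eqref{eq:phase}. For $V^0$, smooth or not, the cycles from $c$ to $a$ and back are i.i.d.\ with
mean duration $H_0(c)+H_1(a)$, by the formula in \eqref{eq:mean}. The renewal theorem gives the
stated limit.

(b) Put $g\triangleq D\pi(a)A_-$ on $(-\infty,a)$ and $g\triangleq1-D\pi(a)A_+$ on $[a,\infty)$.
This function is continuous at $a$, nondecreasing and Lipschitz, with values in $[0,1]$. By
\eqref{eq:poisson}, its right derivative satisfies $Dg'-U'g=D\pi(a)-U'\1_{[a,\infty)}$. Since
$g(V)\dot V=-U'(V)g(V)+\xi g(V)$, we obtain
\[
\int_0^TU'(V)\1_{\{V\ge a\}}\,\dd t
=D\pi(a)T+\int_0^T\big(\xi\,g(V)-Dg'(V)\big)\dd t-\int_{v_0}^{V(T)}g .
\]
Lemma~\ref{lem:key} with $g_0=g_1=g$ gives $U'(a)\,T\,Q_T(a)\le D\pi(a)T+\E|V(T)-v_0|$, and
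\eqref{eq:moment} completes the smooth case.

For general $\varphi$, use \eqref{eq:close}. Each upcrossing of $[c,a]$ by $V$ is an upcrossing of
$[c+\delta,a-\delta]$ by $V_\delta$, and $V\ge a$ implies $V_\delta\ge a-\delta$. By
Lemma~\ref{lem:smooth} and dominated convergence, the stationary densities of $U_\delta$ converge
to $\pi$ locally uniformly, and $U_\delta'(a-\delta)\to U'(a-)$. Let $\delta\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:terminal}}
An even convex function is an increasing limit of even convex Lipschitz functions. Each of these
is a uniform limit of smooth even convex functions with bounded derivatives of all positive
orders. We may therefore take $f$ of the latter kind. By \eqref{eq:close}, we may then replace $U$
by $U_\delta$.

The measure $U''$ is a nonnegative multiple of the Dirac mass at $0$ plus an even density that is
nonincreasing on $(0,\infty)$. Its convolution $U_\delta''$ with the mollifier of
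Lemma~\ref{lem:smooth} is even and nonincreasing on $[0,\infty)$, as one sees by writing both
densities as mixtures of indicators of symmetric intervals. It is bounded, together with all its
derivatives. We now drop the index $\delta$, so that $vU'''(v)\le0$ for all $v$.

Let $u(s,v)$ be the expectation of $f(V^0(s))$ for the initial value $v$. Differentiation of the
stochastic flow shows that $u$ is smooth and that its $v$-derivatives of positive order are
bounded for $s\le T$. Moreover $u_s=\LL u$, and $u$ is even in $v$. The functions $q=u_v$ and
$z=u_{vv}$ solve
\[
q_s=\LL q-U''q,\qquad z_s=\LL z-2U''z-U'''q .
\]
We have $q(s,0)=0$, and $q(0,v)=f'(v)\ge0$ for $v\ge0$. The Feynman--Kac formula, stopped at $0$,
gives $q\ge0$ for $v\ge0$. As $q$ is odd, $-U'''q\ge0$ on $\R$. Since $z(0,\cdot)=f''\ge0$, the
Feynman--Kac formula now gives $z\ge0$. Thus Lemma~\ref{lem:key} applies with
$g_0=g_1=u_v(T-t,\cdot)$, and
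\[
\E[f(V(T))]-u(T,v_0)=\int_0^T\E\big[\big(\xi(t)u_v-Du_{vv}\big)(T-t,V(t))\big]\dd t\le0 .
\]
\qed

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:two}]
Let $p_\pm$ be the probability that $V^0$ reaches $a_\pm$ by time $T$. The process $-V$ is the
response to $-\xi\in\GDp$ for the potential $U(-\,\cdot)$. Theorem~\ref{thm:main}(a), applied to
$V$ and to $-V$, bounds the exit probability of $V$ by $p_++p_-$. This sum is $p$ plus the
probability that $V^0$ reaches both levels. After its first exit, $V^0$ must return to $v_0$
before reaching the other level. By the strong Markov property, the latter probability is at most
$p\,(p_+\vee p_-)\le p^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relative}]
If $\gamma=0$, then $D\pi(a)/U'(a)=\Pibar(a)$, and \eqref{eq:rel-up} is
Theorem~\ref{thm:longrun}(b). Let $\gamma>0$ and
$x(v)\triangleq(\gamma v+\Delta-\ell)/\sqrt{\gamma D}$. On $[0,\infty)$, $\pi(v)$ is proportional to
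$e^{-x(v)^2/2}$. The Mills ratio bound
$e^{x^2/2}\int_x^\infty e^{-r^2/2}\,\dd r\ge x/(1+x^2)$, $x>0$, gives
$D\pi(a)/U'(a)\le(1+x(a)^{-2})\Pibar(a)$. This proves \eqref{eq:rel-up}.

For \eqref{eq:rel-low}, note that $\dot V\ge-\gamma V+\ell-\Delta+\xi$ a.e. Hence $V$ dominates
the solution of the corresponding linear equation. That solution is Gaussian, with limiting mean
$(\ell-\Delta)/\gamma$ and limiting variance
\[
\int_0^\infty\!\!\int_0^\infty e^{-\gamma(r+r')}\rho(|r-r'|)\,\dd r\,\dd r'=D/\gamma .
\]
Thus $\liminf_TQ_T(a)\ge\Phibar(x(a))$, while
$\Pibar(a)=\Pibar(0)\,\Phibar(x(a))/\Phibar(x(0))$ and $\Pibar(0)\le1$.
\end{proof}

\section{Sharpness and counterexamples}\label{sec:sharp}
As $\eps\downarrow0$, the integral of the OU load $\xi^\eps$ converges in law to $\mathfrak sB$,
locally uniformly \cite[Section~2.2]{Guo26}. By continuity of the solution map, the responses
converge too. In each example below, the maximum of the limiting response over $[0,T]$ has no
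atom at $a$, by localization and Girsanov's theorem. Hence $\PP(\tau_a\le T)$ converges for every
$T$, and so does $\E[e^{-\lambda\tau_a}]$.

\begin{example}[The bounds are suprema]
Take $\mathfrak s^2=2D$. Then $\xi^\eps\in\GDp$ for every $\eps$, and the limiting response is
$V^0$. Under the hypotheses of Theorem~\ref{thm:main}(a), it follows that
\[
\sup_{\xi\in\GDp}\PP(\tau_a\le T)=\PP(\tau^0_a\le T),\qquad T>0 .
\]
The same holds in part (b) for $T<T_a$, and for the Laplace transforms in part (c).
\end{example}

\begin{example}[Viscous damping is needed in part (a)]
Consider regime (I) with $v_0<0<a$, and let $t_0\triangleq|v_0|/\Delta$. Multiply the loads of the
previous example by the envelopes $1\wedge((t-t_0)_+/\eps)$. The products belong to $\GDp$. In the
limit, the response moves deterministically to $0$, which it reaches at time $t_0$, and is driven
by white noise afterwards. Let $\tau'$ be its passage time at $a$.

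Until it reaches $0$, $V^0$ is a Brownian motion with drift $\Delta$, so the mean time it takes is
also $t_0$. Thus $\E[\tau']=\E[\tau^0_a]<\infty$. If \eqref{eq:order} held for all $T$ and all
$\xi\in\GDp$, then $\tau'$ would dominate $\tau^0_a$ stochastically, and the two laws would be
equal. This is impossible, because $\tau'\ge t_0$ while $\PP(\tau^0_a<t_0)>0$. Hence the factor in
\eqref{eq:factor} cannot be replaced by $1$, however high the threshold.
\end{example}

\begin{example}[Convexity is needed]
Let $U(v)=(1+v^2)^{1/4}$, $\gamma=0$, $v_0=0$ and $a=1$. The friction force $U'$ is Lipschitz and
opposes the motion, but it weakens at high speed. Let $M(D)<\infty$ be the white-noise mean
passage time, given by the integral in \eqref{eq:mean}. Since $1\le U(y)\le1+\sqrt{|y|}$,
\[
M(D)\ge\frac1D\int_0^\infty e^{-\sqrt y/D}\,\dd y=2D .
\]
Fix $D>1$ with $2D>M(1)$. For small $\lambda>0$, the Laplace transform of the passage time is then
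strictly larger for white noise of intensity $1$ than for intensity $D$. Now take the sum of two
independent OU loads, with covariance function
\[
\rho(r)=\eps^{-2}e^{-r/\eps^2}+(D-1)\,\eps^2e^{-\eps^2r},\qquad\int_0^\infty\rho=D .
\]
As $\eps\downarrow0$, the second load vanishes on bounded time intervals, and the first tends to
white noise of intensity $1$. The Laplace transform inequality of Theorem~\ref{thm:main}(c)
therefore fails for small $\eps$.
\end{example}

\section{Conclusion}\label{sec:concl}
For a scalar inclusion with a confining convex potential, white noise gives conservative mean
passage times and long-run cycle counts for all Gaussian loads with nonnegative covariance and no
greater intensity. With viscous damping and a threshold at least $\sqrt{2D/\gamma}$ above
equilibrium, it gives the exact worst-case first-passage probability at every horizon. None of
these statements requires a short correlation time.

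Three questions are left open. The first is the sign of the error for the terminal indicator at a
fixed time. Its value function is bounded and not constant, so it cannot be convex. The second is
whether the factor $1+p$ in Corollary~\ref{cor:two} can be removed. The third is whether
Theorem~\ref{thm:main} extends to covariances that change sign, for which the shift in
Lemma~\ref{lem:key} need not raise the whole path.

\appendix
\section{Auxiliary lemmas}\label{app:aux}

\subsection{Smoothing the potential}
\begin{lemma}\label{lem:smooth}
Let $j_\delta$ be a smooth even probability density, supported in $[-\delta,\delta]$ and
nonincreasing on $[0,\infty)$. Put $U_\delta(v)\triangleq\frac\gamma2v^2+(\varphi*j_\delta)(v)$,
and let $\Sol_\delta$ be the corresponding solution map. Then $U_\delta\ge U$, $U_\delta\to U$
locally uniformly as $\delta\downarrow0$, and $U_\delta'=U'*j_\delta$. In particular, $U_\delta$ is
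nondecreasing on $[m+\delta,\infty)$. Moreover, $|\Sol_\delta(w)-\Sol(w)|\le\delta$ for every $w$.
\end{lemma}

\begin{proof}
The first assertions follow from Jensen's inequality, continuity of $\varphi$ and evenness of
$j_\delta$. Let $v=\Sol(w)$, $v_\delta=\Sol_\delta(w)$ and $z=v_\delta-v$. Then $z$ is absolutely
continuous and $z(0)=0$. Where $z>\delta$, the number $U_\delta'(v_\delta)$ is an average of $U'$
over points to the right of $v$, so it is at least every element of $\partial U(v)$. Hence
$\dot z\le0$ a.e.\ on $\{z>\delta\}$, which forces $z\le\delta$. In the same way $z\ge-\delta$.
\end{proof}

\subsection{Eigenvalue bounds}
\begin{lemma}\label{lem:eig}
Let $U$ be nondecreasing on $[m,\infty)$ and let $a>m$.
\begin{enumerate}[label={\rm(\roman*)},itemsep=1pt,topsep=2pt]
\item For $x\in(m,a)$, $\mu_1\le D\big(\int_m^x\varpi\big)^{-1}\big(\int_x^a\varpi^{-1}\big)^{-1}$.
In particular, $\mu_1\le4D/(a-m)^2$, and $T_a\to\infty$ as $a\to\infty$.
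\item If $\gamma(a-m)^2\ge2D$, then $\mu_1\le\gamma$.
\item As $\delta\downarrow0$, the $k$th eigenvalue for $U_\delta$ on $[m+\delta,a-\delta]$
converges to $\mu_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Insert $\psi(v)=\int_{v\vee x}^a\varpi^{-1}$ in \eqref{eq:rayleigh}, and keep only the integral
over $[m,x]$ in the denominator. Since $\varpi$ is nonincreasing on $[m,a]$, the product of the two
integrals in the bound is at least $(x-m)(a-x)$; take the midpoint. Extension of test functions by
zero shows that $\mu_2$ is nonincreasing in $a$. The integral in \eqref{eq:Ta} therefore tends to
infinity.

(ii) We have $U'(v)\ge\gamma(v-m)$ a.e.\ on $[m,a]$. The function $\psi(v)=(a-m)^2-(v-m)^2$ is
nonnegative and satisfies the boundary conditions, and
\[
-\LL\psi=2D-2(v-m)U'(v)\le\gamma\psi\qquad\text{a.e.}
\]
Multiplying by $\psi\varpi$ and integrating by parts shows that the quotient \eqref{eq:rayleigh} is
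at most $\gamma$.

(iii) Map $[m+\delta,a-\delta]$ affinely onto $[m,a]$. The transported weight converges uniformly
to the positive function $\varpi$. Hence the ratio of the two Rayleigh quotients tends to $1$
uniformly in $\psi$, and the min--max values converge.
\end{proof}

\subsection{A factorization}
The product formula in the next proof is the classical representation of a diffusion hitting time
as a sum of independent exponential variables \cite{Ken80}. We use three facts from
\cite[Section~XIII.4]{Fel71}. A function on $(0,\infty)$ is completely monotone if and only if it
is the Laplace transform of a nonnegative measure. Products of completely monotone functions are
completely monotone. If $\Psi>0$ and $\Psi'$ is completely monotone, then so is $1/\Psi$.

\begin{lemma}\label{lem:factor}
Let $\varphi$ be smooth, let $b<m<a$, and let $\phi_\lambda$ be as in \eqref{eq:phi}. There is a
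nonnegative locally finite measure $\mathfrak m$ on $[0,\infty)$ such that
\[
\frac{\phi_\lambda'(m)}{\lambda\,\phi_\lambda(a)}
=\frac{\mu_1\mu_2}{(\lambda+\mu_1)(\lambda+\mu_2)}
\int_{[0,\infty)}e^{-\lambda t}\,\mathfrak m(\dd t),\qquad\lambda>0 .
\]
\end{lemma}

\begin{proof}
Let $\alpha_\lambda$ and $\beta_\lambda$ be the solutions of $\LL\psi=\lambda\psi$ with
$\alpha_\lambda(m)=\beta_\lambda'(m)=1$ and $\alpha_\lambda'(m)=\beta_\lambda(m)=0$. Then
$\phi_\lambda(a)=\phi_\lambda(m)\alpha_\lambda(a)+\phi_\lambda'(m)\beta_\lambda(a)$, so that
\begin{equation}\label{eq:split}
\frac{\phi_\lambda'(m)}{\lambda\,\phi_\lambda(a)}=\frac1{\alpha_\lambda(a)}\cdot\frac1{\Psi(\lambda)},
\qquad
\Psi(\lambda)\triangleq\lambda\,\frac{\phi_\lambda(m)}{\phi_\lambda'(m)}
+\lambda\,\frac{\beta_\lambda(a)}{\alpha_\lambda(a)} .
\end{equation}

By regular Sturm--Liouville theory, $\lambda\mapsto\alpha_\lambda(a)$ is entire of order at most
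$1/2$, and its zeros are the numbers $-\mu_k$, all simple. Since $\alpha_0=1$, Hadamard's theorem
gives
\[
\frac1{\alpha_\lambda(a)}=\prod_{k\ge1}\frac{\mu_k}{\lambda+\mu_k}.
\]
The product over $k\ge3$ is the Laplace transform of a sum of independent exponential variables,
and so it is completely monotone.

Consider the Green kernels of $\lambda-\LL$ with respect to $\varpi\,\dd v$ for two problems: on
$[b,m]$ with Neumann conditions at both ends, and on $[m,a]$ with a Neumann condition at $m$ and a
Dirichlet condition at $a$. By the Wronskian formula, their values at $(m,m)$ are
\[
\frac{\phi_\lambda(m)}{D\varpi(m)\,\phi_\lambda'(m)}\qquad\text{and}\qquad
\frac{\beta_\lambda(a)}{D\varpi(m)\,\alpha_\lambda(a)} .
\]
By Mercer's theorem, each equals $\sum_ke_k(m)^2/(\lambda+\nu_k)$, where the $\nu_k\ge0$ are the
eigenvalues and the $e_k$ the normalized eigenfunctions of the respective problem. Merging the two
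series, $\Psi(\lambda)=\sum_kc_k\lambda/(\lambda+\nu_k)$ with $c_k\ge0$. Thus $\Psi>0$, and
$\Psi'(\lambda)=\sum_kc_k\nu_k/(\lambda+\nu_k)^2$ is completely monotone. It follows that
\[
\frac1{\Psi(\lambda)}\prod_{k\ge3}\frac{\mu_k}{\lambda+\mu_k}
\]
is the Laplace transform of a nonnegative measure $\mathfrak m$, and \eqref{eq:split} gives the
claim.
\end{proof}

\end{document}
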